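\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{An Elementary Analysis of Alternating Projections\\
for the Absolute Value Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alcantara, Chen and Tam applied the method of alternating projections to the
equation $Ax+B|x|=c$, where $A,B\in\R^{m\times n}$. Under nondegeneracy
conditions, they identified the fixed points of the method and proved local
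linear convergence. We give a short, self-contained proof of both results,
using only linear algebra and the compactness of the unit sphere. It shows that
the method converges linearly near every solution of every such equation, with
no nondegeneracy or strict complementarity assumption. In the $P$-matrix case,
the same estimate gives a linear rate from every initial point.
\end{abstract}

\section{Introduction}

The subject of this paper is the \emph{absolute value equation (AVE)}
\begin{equation}\label{eq:AVE}
Ax+B|x|=c,
\end{equation}
with data $A,B\in\R^{m\times n}$ and $c\in\R^m$, the absolute value being taken
entry by entry. The square system goes back to Rohn~\cite{Rohn} and the
rectangular one to Mangasarian~\cite{Man}. Both are closely tied to the linear
complementarity problem (LCP)~\cite{CPS}. Solutions of \eqref{eq:AVE}
correspond to the common points of
\[
S_1:=\{(x,y):Ax+By=c\}\qquad\text{and}\qquad S_2:=\{(x,y):y=|x|\}.
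\]
Alcantara, Chen and Tam~\cite{ACT} proposed to look for such a point by the
\emph{method of alternating projections (MAP)}, which projects onto $S_2$ and
$S_1$ in turn.

\medskip
Their main result has two parts; we quote it with the numbering of the 2021
preprint. The first part describes the fixed points of the method
\cite[Theorems 2.6, 2.12 and 2.16]{ACT}. Under a transversality condition, the
fixed points lying in an explicit region $\Omega$ are exactly the solutions.
For $m=n$ this condition holds if all principal minors of
\begin{equation}\label{eq:Q}
Q:=(A^\T+B^\T)(A^\T-B^\T)^{-1}
\end{equation}
are nonzero, and $\Omega$ can be omitted if they are all positive. The second
part states that, under the same condition, MAP converges linearly near any
solution $x^*$ without zero entries \cite[Theorems 3.17 and 3.19]{ACT}. Such a
solution is called \emph{strictly complementary}.

\medskip
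Since $S_2$ is not convex, the classical theory of MAP does not apply. The
tools used so far for this problem and its nearest relatives fall into four
groups.
\begin{itemize}
\item[(a)] \emph{Regular intersections.} Lewis, Luke and Malick~\cite{LLM}
derive a local linear rate from an angle condition on limiting normal cones and
the super-regularity of one set. The rate for general $m$ and $n$ in~\cite{ACT}
is obtained by checking the hypotheses of their theorem.
\item[(b)] \emph{Unions of convex sets.} Local convergence without a rate
follows from the theory of Dao and Tam~\cite{DT}. It is proved again
in~\cite{ACT} with a new complementarity function, and a block matrix
computation then supplies the rate for $m=n$. Alcantara and Lee~\cite{AL} later
developed a Lyapunov theory for unions of upper semicontinuous maps. For the
LCP it yields global convergence of MAP in the $P$-matrix case, and a local
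linear rate without strict complementarity.
\item[(c)] \emph{Restricted normal cones.} For sparse solutions of linear
systems, Bauschke, Luke, Phan and Wang~\cite{BLPW} prove a local linear rate
without transversality. They keep only those normals to one set that point to
the other set. Another treatment of that problem is given in~\cite{HLN}.
\item[(d)] \emph{Error bounds.} Xiao, Zhang and Zhong~\cite{XZZ} study a
related projected gradient method for \eqref{eq:AVE}. They characterize its
stationary points through a family of matrices, and obtain linear rates from
Hoffman's error bound.
\end{itemize}

Here we prove both parts of the result of~\cite{ACT} without invoking any of
these theories. We follow a single vector, the \emph{residual} $r$, which is
the current point minus its projection onto the nonconvex set. Let $L$ be the
subspace parallel to the affine set. At a fixed point, $r$ lies in $L^\perp$.
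On the other hand, if the residuals stay in a closed cone that meets $L^\perp$
only at the origin, then their lengths decay geometrically
(Lemma~\ref{lem:contraction}). Near a solution there is always such a cone.
Indeed, in suitable coordinates $r=Dh$, where $h\in L$ and $D$ is a diagonal
matrix of zeros and ones, and
\[
\langle Dh,h\rangle=\|Dh\|^2 ,
\]
so $Dh$ is orthogonal to $L$ only if it vanishes. This identity takes the place
of both transversality and strict complementarity.

\medskip
Several ingredients are borrowed. The coordinates and the projection formula
come from~\cite{ACT}. Passing from an angle bound to a geometric series is the
scheme of~\cite{LLM}, which takes only a few lines when one set is affine. The
idea of using only residuals of points of the affine set is that
of~\cite{BLPW}. Their theorem on sparse solutions is the closest precedent we
know for Theorem~\ref{thm:local}(a). Our contribution is the direct argument
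for the AVE, together with the stronger statements that it gives.

\medskip
Section~\ref{sec:fixed} treats the fixed points: Theorems~\ref{thm:general}
and~\ref{thm:square} and Remark~\ref{rem:singular} contain
\cite[Theorems 2.6, 2.12 and 2.16]{ACT}. Section~\ref{sec:convergence} treats
convergence: Theorem~\ref{thm:local} contains
\cite[Theorems 3.1, 3.17 and 3.19]{ACT}, and Theorem~\ref{thm:global} recovers
the global convergence of MAP proved in~\cite{AL}, with a rate valid from the
first iterate on.

\section{Fixed points of the alternating projections operator}\label{sec:fixed}

We write $P_C(w)$ for the set of points of a closed set $C$ nearest to $w$ in
the Euclidean norm, and identify a singleton with its element.

\subsection{Change of variables}

The substitution $x=(u-v)/\sqrt2$, $y=(u+v)/\sqrt2$ is orthogonal, so it
preserves distances and projections. The equation $y=|x|$ becomes
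$\min(u,v)=0$. Thus, in the variable $w=(u,v)\in\R^{2n}$, the sets $S_1$ and
$S_2$ become
\begin{align*}
C_1&:=\{w:Tw=\sqrt2\,c\},\qquad\text{where }
T:=\begin{bmatrix}A+B&B-A\end{bmatrix},\\
C_2&:=\{(u,v):u\ge0,\ v\ge0,\ u_iv_i=0\text{ for all }i\}.
\end{align*}
We call $(u_i,v_i)$ the $i$th \emph{pair} of $w$, and we call the points of
$C_1\cap C_2$ \emph{solutions}. Put
\[
L:=\Ker T,\qquad F:=P_{C_1}\circ P_{C_2},\qquad \Fix F:=\{w:w\in F(w)\},
\]
so that $L^\perp=\Ran T^\T$. We also need the closed sets
\begin{align*}
\Omega&:=\{(u,v):\max(u_i,v_i)\ge0\text{ for all }i\},\\
\hat C_2&:=\{(u,v):u_iv_i=0\text{ for all }i\},\\
K&:=\{(u,v):u_iv_i\ge0\text{ for all }i\}.
\end{align*}

\subsection{Projection formulas}

A \emph{residual} of $w$ is a vector $r=w-p$ with $p\in P_{C_2}(w)$. Its length
is $\dist(w,C_2)$. The rule in the next lemma is
\cite[Proposition 2.2]{ACT}.

\begin{lemma}\label{lem:projection}
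Every $p\in P_{C_2}(w)$ arises from $w$ as follows. In a pair with two negative
entries, both are set to zero. In any other pair, the smaller entry is set to
zero (either one in case of a tie) and the other is kept. Consequently, every
residual lies in $K$, and every residual of a point of $\Omega$ lies in
$\hat C_2$.
\end{lemma}

\begin{proof}
Each pair $(s,t)$ is projected separately onto the union of the two nonnegative
half-axes. With $s_+:=\max(s,0)$, the candidates are $(s_+,0)$ and $(0,t_+)$,
at squared distances $s^2+t^2-s_+^2$ and $s^2+t^2-t_+^2$. Comparing these gives
the rule. The corresponding pair of the residual is $(s,t)$ if $s,t<0$, and has
a zero entry otherwise.
\end{proof}

For any $z\in C_1$ we have $C_1=z+L$, and hence
\begin{equation}\label{eq:affine}
P_{C_1}(p)=z+P_L(p-z)\qquad\text{for all }p\in\R^{2n}.
\end{equation}
If $w\in C_1$ has the residual $r=w-p$, then the choice $z=w$ gives
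\begin{equation}\label{eq:step}
P_{C_1}(p)=w-P_Lr=p+P_{L^\perp}r .
\end{equation}

\subsection{Fixed points for arbitrary $m$ and $n$}

Part (a) below is \cite[Theorem 2.6]{ACT}, and its hypothesis is the
transversality condition mentioned in the introduction. We keep the argument
given there, which also proves part (b).

\begin{theorem}[Fixed points for arbitrary $m$, $n$]\label{thm:general}
Let $c\in\R^m$.
\begin{itemize}
\item[\rm(a)] If $L^\perp\cap\hat C_2=\{0\}$, then
$(\Fix F)\cap\Omega=C_1\cap C_2$.
\item[\rm(b)] If $L^\perp\cap K=\{0\}$, then $\Fix F=C_1\cap C_2$.
\end{itemize}
\end{theorem}

\begin{proof}
Solutions are fixed points and lie in $\Omega$. Conversely, a fixed point $w$
lies in $C_1$, and by \eqref{eq:step} it has a residual $r\in L^\perp$. By
Lemma~\ref{lem:projection}, $r\in K$, and $r\in\hat C_2$ if $w\in\Omega$. In
either case the hypothesis gives $r=0$, that is, $w\in C_2$.
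\end{proof}

\begin{remark}\label{rem:singular}
The hypothesis of (b) holds if $AA^\T-BB^\T$ is positive definite, and in
particular if $m=n$ and $\sigma_{\min}(A)>\sigma_{\max}(B)$. Indeed, a nonzero
vector $(a,b)=T^\T\lambda$ then satisfies
$\langle a,b\rangle=\|B^\T\lambda\|^2-\|A^\T\lambda\|^2<0$, so it is not in $K$.
\end{remark}

\subsection{Fixed points for $m=n$}

Any hypothesis on the matrix $Q$ in \eqref{eq:Q} includes the assumption that
it is defined, that is, $m=n$ and $A-B$ is nonsingular. In this case
$T=(A-B)\begin{bmatrix}Q^\T&-I\end{bmatrix}$, so $C_1\ne\emptyset$ and
\begin{equation}\label{eq:graphs}
L=\{(\xi,Q^\T\xi):\xi\in\R^n\},\qquad
L^\perp=\{(Q\xi,-\xi):\xi\in\R^n\}.
\end{equation}
A square matrix is \emph{nondegenerate} if its principal minors are all
nonzero, and a \emph{$P$-matrix} if they are all positive. Both properties pass
to the transpose. The following fact is classical; for (b), see Fiedler and
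Pt\'ak~\cite{FP} or \cite[Theorem 3.3.4]{CPS}. We include its proof.

\begin{lemma}\label{lem:minors}
Let $M\in\R^{n\times n}$ and $0\ne\xi\in\R^n$.
\begin{itemize}
\item[\rm(a)] If $M$ is nondegenerate, then $\xi_i(M\xi)_i\ne0$ for some $i$.
\item[\rm(b)] If $M$ is a $P$-matrix, then $\xi_i(M\xi)_i>0$ for some $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Lambda:=\{i:\xi_i\neq0\}$, and let $\Delta$ be the diagonal matrix with
entries $\Delta_{ii}=-(M\xi)_i/\xi_i$ for $i\in\Lambda$. Then
$(M_{\Lambda\Lambda}+\Delta)\xi_\Lambda=0$, so by multilinearity
\[
0=\det(M_{\Lambda\Lambda}+\Delta)=\det M_{\Lambda\Lambda}
+\sum_{J\subsetneq\Lambda}\det M_{JJ}\prod_{i\in\Lambda\setminus J}\Delta_{ii},
\]
where the empty minor equals $1$. In case (a) this forces some $\Delta_{ii}$ to
be nonzero, and in case (b) it forces some $\Delta_{ii}$ to be negative.
\end{proof}

\begin{theorem}[Fixed points for $m=n$]\label{thm:square}
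Let $c\in\R^n$.
\begin{itemize}
\item[\rm(a)] If $Q$ is nondegenerate, then
$L^\perp\cap\hat C_2=L\cap\hat C_2=\{0\}$ and
$(\Fix F)\cap\Omega=C_1\cap C_2$.
\item[\rm(b)] If $Q$ is a $P$-matrix, then $L^\perp\cap K=\{0\}$ and
$\Fix F=C_1\cap C_2$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:graphs}, the product of the entries of the $i$th pair is
$-\xi_i(Q\xi)_i$ for a vector of $L^\perp$, and $\xi_i(Q^\T\xi)_i$ for a vector
of $L$. Lemma~\ref{lem:minors} therefore shows that the stated intersections
are $\{0\}$. Now apply Theorem~\ref{thm:general}.
\end{proof}

The sign pattern behind part (b) also appears in the case analysis of
\cite[Theorem 2.16]{ACT} and in \cite[Theorem 4 and Corollary 3]{XZZ}. Writing
it as $r\in K$ avoids the reduction to part (a) in the former and the auxiliary
family of matrices in the latter.

\medskip
The next proposition shows that the hypothesis of part (b) cannot be weakened.
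It is not used in any other proof.

\begin{proposition}\label{prop:converse}
If $Q$ is defined and is not a $P$-matrix, then $\Fix F\ne C_1\cap C_2$ for
some $c\in\R^n$.
\end{proposition}

\begin{proof}
Choose a minimal index set $\Lambda$ with $d:=\det Q_{\Lambda\Lambda}\le0$, and
fix $i\in\Lambda$. Let $\xi_\Lambda$ be the column of the adjugate of
$Q_{\Lambda\Lambda}$ indexed by $i$, and let $\xi$ vanish outside $\Lambda$.
Then $(Q\xi)_i=d$ and $(Q\xi)_j=0$ for $j\in\Lambda\setminus\{i\}$. Moreover,
$\xi_i$ is the principal minor on $\Lambda\setminus\{i\}$, so $\xi_i>0$.

Put $r:=(Q\xi,-\xi)\in L^\perp\setminus\{0\}$ and take $t>\|r\|$. Let the $j$th
pair of $p$ be $(0,0)$ for $j=i$, $(t,0)$ for $j\in\Lambda\setminus\{i\}$, and
$(0,t)$ for $j\notin\Lambda$. By Lemma~\ref{lem:projection}, the point
$w:=p+r$ satisfies $P_{C_2}(w)=p\ne w$, so $w\notin C_2$. For $c:=Tw/\sqrt2$ we
have $w\in C_1$, and \eqref{eq:step} shows that $w\in\Fix F$.
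\end{proof}

\section{Convergence analysis}\label{sec:convergence}

Assume from now on that $C_1\ne\emptyset$. A \emph{MAP sequence} starts at any
$w^0\in\R^{2n}$ and satisfies
\[
p^k\in P_{C_2}(w^k),\qquad w^{k+1}=P_{C_1}(p^k)\qquad(k\ge0),
\]
with ties broken arbitrarily. Its residuals are $r^k:=w^k-p^k$. We prove one
estimate in Section~\ref{sub:contraction}, and apply it locally in
Section~\ref{sub:local} and globally in Section~\ref{sub:global}.

\subsection{A contraction estimate}\label{sub:contraction}

By a \emph{cone} we mean a nonempty set that is closed under multiplication by
nonnegative scalars. It need not be convex.

\begin{lemma}\label{lem:angle}
If a closed cone $G$ and a subspace $E$ of $\R^{2n}$ satisfy $G\cap E=\{0\}$,
then there is $\rho\in(0,1)$ such that $\|P_Eg\|\le\rho\|g\|$ for all $g\in G$.
\end{lemma}

\begin{proof}
The continuous function $g\mapsto\|P_Eg\|$ is less than $1$ at every point of
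the compact set of unit vectors in $G$.
\end{proof}

\begin{lemma}\label{lem:contraction}
Let $G$ be a closed cone with $G\cap L^\perp=\{0\}$, and let $\rho$ be given by
Lemma~\ref{lem:angle} for $E=L^\perp$. If a MAP sequence has $r^k\in G$ for all
$k\ge1$, then it converges to a solution $\bar w$, and
\begin{equation}\label{eq:rate}
\|w^k-\bar w\|\le\frac{\|r^k\|}{1-\rho}\le\frac{\rho^{k-1}}{1-\rho}\,\|r^1\|
\qquad(k\ge1).
\end{equation}
\end{lemma}

\begin{proof}
Let $k\ge1$. Since $w^k\in C_1$ and $p^k\in C_2$, equation \eqref{eq:step} gives
\begin{gather*}
\|r^{k+1}\|\le\|w^{k+1}-p^k\|=\|P_{L^\perp}r^k\|\le\rho\|r^k\|,\\
\|w^{k+1}-w^k\|=\|P_Lr^k\|\le\|r^k\|.
\end{gather*}
Summing a geometric series shows that the sequence has a limit $\bar w\in C_1$
satisfying \eqref{eq:rate}. Finally, $\dist(\bar w,C_2)=\lim_k\|r^k\|=0$.
\end{proof}

\subsection{Local convergence and its rate}\label{sub:local}

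For a solution $w^*$, let $\delta(w^*)$ be half of its smallest positive entry,
with $\delta(0):=\infty$.

\begin{theorem}[Local linear convergence]\label{thm:local}
Let $A,B\in\R^{m\times n}$ and $c\in\R^m$ be arbitrary. Let $w^*$ be a
solution, and let $\{w^k\}$ be a MAP sequence with $\|w^0-w^*\|<\delta(w^*)$.
\begin{itemize}
\item[\rm(a)] The sequence converges to a solution $\bar w$, and
\[
\|w^k-\bar w\|\le\frac{\rho^{k-1}}{1-\rho}\,\|w^0-w^*\|\qquad(k\ge1).
\]
\item[\rm(b)] If $Q$ is nondegenerate, then $\bar w=w^*$, and
\[
\|w^{k+1}-w^*\|\le q\,\|w^k-w^*\|\qquad(k\ge0).
\]
\end{itemize}
The constants $\rho,q\in(0,1)$ depend only on $A$ and $B$.
\end{theorem}

\begin{proof}
Write $\delta:=\delta(w^*)$ and $h^k:=w^k-w^*$. Let $\mathcal D$ be the finite
set of diagonal $2n\times2n$ matrices with entries in $\{0,1\}$. Let
$D_k\in\mathcal D$ mark the entries of $w^k$ that the rule of
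Lemma~\ref{lem:projection} sets to zero in forming $p^k$. Thus $r^k=D_kw^k$,
and at least one entry of each pair is marked.

Suppose that $\|h^k\|<\delta$. If $w_j^*>0$, then $w_j^*\ge2\delta$ and the
other entry of its pair is zero. So $w^k_j>\delta$, while the other entry of
that pair of $w^k$ is less than $\delta$, and entry $j$ is not marked. Hence
$D_kw^*=0$, which gives $p^k-w^*=(I-D_k)h^k$. Using \eqref{eq:affine} with
$z=w^*$, we obtain
\begin{equation}\label{eq:linear}
r^k=D_kh^k,\qquad h^{k+1}=P_L(I-D_k)h^k .
\end{equation}
Both $P_L$ and $I-D_k$ are orthogonal projections, so $\|h^{k+1}\|\le\|h^k\|$.
By induction, \eqref{eq:linear} holds for all $k\ge0$.

(a) For $k\ge1$ we have $h^k\in L$, so $r^k$ belongs to
\[
G:=\{Dh:D\in\mathcal D,\ h\in L\}.
\]
This set is a finite union of subspaces, hence a closed cone, and it depends
only on $L$. If $h\in L$ and $Dh\in L^\perp$, then
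$\|Dh\|^2=\langle Dh,h\rangle=0$. Thus $G\cap L^\perp=\{0\}$, and
Lemma~\ref{lem:contraction} applies. The stated bound follows from
$\|r^1\|\le\|h^1\|\le\|h^0\|$.

(b) Every pair contains a marked entry, so $(I-D_k)h^k\in\hat C_2$. By
Theorem~\ref{thm:square}(a), the closed cone $\hat C_2$ meets $L$ only at the
origin. Lemma~\ref{lem:angle} with $E=L$ and \eqref{eq:linear} now give
$q\in(0,1)$ with $\|h^{k+1}\|\le q\|(I-D_k)h^k\|\le q\|h^k\|$.
\end{proof}

The invariance of a small ball about $w^*$ was noted in
\cite[Remark 3.13]{ACT}, and diagonal matrices are used to express $P_{C_2}$ in
\cite[Section 3.5]{ACT}. Part (b) uses the same one-step comparison as
\cite[Theorem 3.17]{ACT}. However, Lemma~\ref{lem:angle} replaces the block
matrix computation, and there is no need to show beforehand that the sequence
converges or that $w^*$ is isolated. If $w^*$ is strictly complementary, then
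$I-D_k$ is the projection onto the coordinates in the support of $w^*$, and
$\|P_L(I-D_k)\|$ is exactly the factor found there.

\begin{remark}
If $\rank T>n$, then $L^\perp$ meets the $n$-dimensional subspace
$\R^n\times\{0\}\subseteq\hat C_2$ nontrivially. The transversality hypothesis
of \cite[Theorem 3.19]{ACT} therefore fails for generic systems with $m>n$,
whereas Theorem~\ref{thm:local}(a) covers them. If $c=0$, the choice $w^*=0$
gives linear convergence from every initial point, which adds a rate to
\cite[Remark 3.13]{ACT}.
\end{remark}

\begin{remark}
Whenever Lemma~\ref{lem:contraction} applies, the convergence is eventually
Q-linear. For large $k$ we have $\|w^k-\bar w\|<\delta(\bar w)$, so
\eqref{eq:linear} holds with $\bar w$ in place of $w^*$. Pythagoras' theorem
and \eqref{eq:rate} then give
\[
\|w^{k+1}-\bar w\|^2\le\|w^k-\bar w\|^2-\|r^k\|^2
\le\bigl(1-(1-\rho)^2\bigr)\|w^k-\bar w\|^2 .
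\]
\end{remark}

\subsection{Global convergence for $P$-matrices}\label{sub:global}

Since all residuals lie in $K$, the condition that excludes spurious fixed
points also gives a global rate. For $P$-matrices, global convergence of MAP is
due to Alcantara and Lee \cite[Corollary 6.10]{AL}, and unique solvability is
the classical theorem of Samelson, Thrall and Wesler~\cite{STW}. The proof
below recovers both.

\begin{theorem}[Global linear convergence]\label{thm:global}
Suppose that $C_1\ne\emptyset$ and $L^\perp\cap K=\{0\}$. Then every MAP
sequence converges to a solution and satisfies \eqref{eq:rate}, with $\rho$
depending only on $A$ and $B$. If $Q$ is a $P$-matrix, then these hypotheses
hold for every $c$, and the solution is unique.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:projection}, we may apply Lemma~\ref{lem:contraction} with
$G=K$. If $Q$ is a $P$-matrix, then $T$ is surjective, and
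$L^\perp\cap K=\{0\}$ by Theorem~\ref{thm:square}(b). By \eqref{eq:graphs}, two
solutions $(u,v)$ and $(u',v')$ differ by a vector $(\xi,Q^\T\xi)$, and
\[
\xi_i(Q^\T\xi)_i=(u_i-u_i')(v_i-v_i')=-u_iv_i'-u_i'v_i\le0
\qquad\text{for all }i.
\]
Lemma~\ref{lem:minors}(b) gives $\xi=0$.
\end{proof}

\begin{remark}
A fixed point yields a constant MAP sequence. Hence, when $Q$ is defined,
Proposition~\ref{prop:converse} and Theorem~\ref{thm:global} show that the
following are equivalent: $Q$ is a $P$-matrix; for every $c$, all fixed points
are solutions; for every $c$, all MAP sequences converge to a solution. The
convergence is then automatically linear.
\end{remark}

\end{document}
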